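\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\Av}{\mathbb{A}}
\title{A Short Convergence Proof for a $ReLU$ Neuron\\ with $\ell_1$ and $\ell_2$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kong's convergence theorem for a bias-free network with one $ReLU$ output, Gaussian inputs and a small squared $\ell_1$ or $\ell_2$ penalty. From a random point in a small ball around the origin, the weights converge to the global minimizer of the regularized loss with probability at least $(1-\varepsilon)/2$. This removes the factor $1-A_d$ from the original bound. Monotonicity of $ReLU$ brings the weights near the target, and local convexity does the rest. One argument covers both penalties, and both the sample loss and its expectation.
\end{abstract}

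\section{Introduction}
The square loss of a neural network is non-convex even when the network has a single $ReLU$ unit. This makes the single unit a basic test case for the analysis of gradient methods.

Tian \cite{tian} computed the expected gradient for Gaussian inputs in closed form. He deduced that the unregularized flow converges to the target $w^*$ with probability at least $(1-\varepsilon)/2$, when it starts uniformly in a ball of radius $r\le\varepsilon\sqrt{2\pi/(d+1)}\,\|w^*\|$. Theorem 5 in Kong \cite{kong} adds a penalty $\frac\lambda2R(w)$, where
\begin{equation}
R(w)=\|w\|_2^2\quad\mbox{or}\quad R(w)=\|w\|_1^2 .
\end{equation}
For a large sample size $N$ and a small $\lambda$, it asserts convergence to the regularized optimum $\hat w$ with probability at least $\frac{1-\varepsilon}2(1-A_d)$, where $A_d=2^{-N}\sum_{i\le d}\binom Ni$. The proof expands $\hat w$ in $\lambda$, by a matrix series for $\ell_2$ and by the implicit function theorem for $\ell_1$. It then perturbs a trigonometric matrix inequality of Tian. This last step is delicate, because the matrix becomes singular as $w$ aligns with $w^*$.

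For $\lambda=0$ there is a more direct method, due to Du, Lee and Tian \cite{du} and developed by Yehudai and Shamir \cite{ys}. Each input makes a nonnegative contribution to the inner product of the gradient with $w-w^*$, so it is enough to keep the inputs that activate both $w$ and $w^*$. We borrow this idea. Stronger probability bounds for the unregularized expected loss appear in \cite{ys,vys}, and the sample loss with initialization at zero is treated in \cite{sol}.

In this paper we prove Kong's theorem without the closed form of the gradient, without the matrix inequality, and without solving for $\hat w$. A finite covering replaces the planar integral estimate of \cite{ys}, and lets the ordinary law of large numbers handle the sample. We also subtract a small multiple of $\|w\|$ from the usual Lyapunov function. This enlarges the convergence area enough to pay for all exceptional samples.

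\section{Preliminary}
Let $d\ge2$, let $w^*\in\mathbb R^d$ be nonzero, and let $\sigma(a)=\max(a,0)$. The inputs $x_1,\dots,x_N$ are independent with law $\mathcal N(0,I_d)$. We write $\Av[f]$ for $\frac1N\sum_if(x_i)$ in the \emph{sample model}, and for the Gaussian expectation of $f(x)$ in the \emph{expected model}. The loss is
\begin{equation}
E(w)=L(w)+\frac\lambda2R(w),\qquad L(w)=\frac12\Av\big[(\sigma(x^\top w)-\sigma(x^\top w^*))^2\big].
\end{equation}
In \cite{kong}, $\hat w$ comes from the sample model, while the Lyapunov function is differentiated along the flow of the expected model. That flow cannot have a limit that varies with the sample. We therefore prove the theorem in both models, each with its own minimizer.

The gradient of $E$ is $v(w)=G(w)+\lambda p(w)$, where
\begin{equation}
G(w)=\Av\big[\sigma'(x^\top w)(\sigma(x^\top w)-\sigma(x^\top w^*))\,x\big],\qquad p(w)=w\ \mbox{ or }\ \|w\|_1\,\mathrm{sign}(w).
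\end{equation}
Each occurrence of $\sigma'(0)$ may take any value in $[0,1]$, and each $\mathrm{sign}(0)$ any value in $[-1,1]$. For both penalties, $p$ is a subgradient of the convex function $R/2$, and
\begin{equation}\label{pen}
0\le R(w)\le d\|w\|^2,\qquad \|p(w)\|\le d\|w\|.
\end{equation}
Starting from $w^1$, we consider
\begin{equation}
\mbox{the \emph{flow} }\ \dot w=-v(w)\qquad\mbox{and the \emph{iteration} }\ w^{t+1}=w^t-\eta\,v(w^t).
\end{equation}
The analysis in \cite{kong} is in continuous time; we include the iteration because it costs only a few lines. A flow means any locally absolutely continuous curve that satisfies the equation for almost every $t$, with some admissible value of $v$. Flows exist for all time, since the admissible values form a nonempty compact convex set that is upper semicontinuous in $w$ and grows at most linearly \cite{fil}.

Multiplying $w$ and $w^*$ by the same positive number only rescales the problem, so we take $\|w^*\|=1$. Throughout, $\delta=\|w-w^*\|$, and $\theta$ is the angle between $w$ and $w^*$.

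\section{Theoretical Analysis}
We begin with three lemmas. We then locate $\hat w$, find an area from which the weights converge to it, and estimate the probability of starting in that area.

\subsection{Preparation}

\textbf{Lemma 1}: There is $\mu=\mu(d)\in(0,\frac18]$ for which the following holds in the expected model, and holds in the sample model with probability tending to $1$ as $N\to\infty$, uniformly in $w^*$. For all $w\ne0$ with $\cos\theta\ge-\frac12$,
\begin{equation}\label{key}
(w-w^*)^\top G(w)\ge2\mu\delta^2,\qquad L(w)\ge\mu\delta^2,\qquad\|G(w)\|\le2\delta .
\end{equation}

\textit{Proof}: Cover $\{\|x\|\le2\}$ by finitely many open balls $C_j$ of radius $\frac14$. The Gaussian expectation of each $xx^\top\mathbf 1_{C_j}$ is positive definite, so all of them are $\succeq3\mu I$ for some $\mu\in(0,\frac18]$. The finitely many inequalities
\[
\Av[xx^\top\mathbf 1_{C_j}]\succeq2\mu I,\qquad\Av[xx^\top]\preceq2I
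\]
hold in the expected model. By the law of large numbers, they hold in the sample model with probability tending to $1$. Assume them.

Put $a=x^\top w$ and $b=x^\top w^*$. The point $q=w/\|w\|+w^*$ lies in some $C_j$, and its inner product with each of the unit vectors $w/\|w\|$ and $w^*$ is $1+\cos\theta\ge\frac12$. Hence $a,b>0$ on this $C_j$. The quantities
\[
\sigma'(a)(\sigma(a)-\sigma(b))(a-b)\qquad\mbox{and}\qquad(\sigma(a)-\sigma(b))^2
\]
thus equal $(a-b)^2$ on $C_j$. They are nonnegative everywhere because $\sigma$ is nondecreasing. Averaging gives the first two bounds. For a unit vector $z$, Cauchy--Schwarz gives $|z^\top G(w)|\le\Av[\,|a-b|\,|x^\top z|\,]\le2\delta$, which is the third. $\Box$

\medskip
The next lemma says that $L$ is strongly convex near $w^*$, a familiar property of such losses \cite{zhong}. For the sample we use the observation from \cite{kong} that no activation changes there.

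\medskip
\textbf{Lemma 2}: Let $0<\rho\le\frac1{8d}$ and $U=\{w:\delta\le2\rho\}$. Assume \eqref{key}, and in the sample model assume also that
\begin{equation}\label{margin}
|x_i^\top w^*|>2\rho\|x_i\|\qquad(1\le i\le N).
\end{equation}
Then $G=\nabla L$ on $U$, and for $w,w'\in U$,
\[
(w-w')^\top(G(w)-G(w'))\ge2\mu\|w-w'\|^2,\qquad\|G(w)-G(w')\|\le2\|w-w'\|.
\]

\textit{Proof}: In the sample model, no $x_i^\top w$ vanishes on $U$. So $L$ is quadratic there and $G(w)=H(w-w^*)$, where $H=\Av[xx^\top\mathbf 1_{x^\top w^*>0}]$. By \eqref{key}, $2\mu I\preceq H\preceq2I$.

In the expected model, $G=\nabla L$ by dominated convergence, and the symmetry $x\mapsto-x$ gives
\[
G(w)=\tfrac12w-F(w),\qquad F(w)=\Av[\mathbf 1_{x^\top w>0}\,\sigma(x^\top w^*)\,x].
\]
The indicators for $w$ and $w'$ differ with probability $\angle(w,w')/\pi$, which is at most $\|w-w'\|$ since both vectors have norm at least $\frac12$. When they differ, $x$ is orthogonal to a point of $U$, so $|x^\top w^*|\le2\rho\|x\|$. The length and direction of $x$ are independent, so $F$ has Lipschitz constant at most $2\rho\,\Av[\|x\|^2]\le\frac14$ on $U$. Both claims follow, as $2\mu\le\frac14$. $\Box$

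\medskip
The last lemma is a version of the volume estimate in \cite{tian}.

\medskip
\textbf{Lemma 3}: Let $Z$ be the first coordinate of a uniformly random unit vector in $\mathbb R^d$, and let $c=\sqrt{(d+1)/(2\pi)}$. Then $Prob\{|Z|\le s\}\le2cs$ for $s\ge0$.

\textit{Proof}: Write $Z=u_1/\|u\|$ with $u$ uniform in the unit ball, and let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. If $|Z|\le s$ then $|u_1|\le s$, and this has probability at most $2s\,\omega_{d-1}/\omega_d$. With $y=(d+1)/2$, log-convexity of $\Gamma$ gives $\Gamma(y+\frac12)^2\le y\,\Gamma(y)^2$. Hence $\omega_{d-1}/\omega_d=\Gamma(y+\frac12)/(\sqrt\pi\,\Gamma(y))\le c$. $\Box$

\subsection{Convergence Area for Both Regularization Cases}
This subsection is deterministic. We assume the hypotheses of Lemma 2 and
\begin{equation}\label{lam}
0\le\lambda\le\frac{\mu\rho}{3d}.
\end{equation}

\textbf{Theorem 1}: $E$ has a unique global minimizer $\hat w$, and $\|\hat w-w^*\|<\rho$.

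\textit{Proof}: Put $m=\min(\delta,1)$. Since $\sigma$ is monotone, $L$ is nondecreasing along every ray from $w^*$. As \eqref{key} applies whenever $\delta<1$, it follows that $L(w)\ge\mu m^2$ for all $w$. Convexity and \eqref{pen} give $\frac12R(w^*)-\frac12R(w)\le\min(d\delta,\frac d2)\le dm$. Therefore
\[
E(w)-E(w^*)\ge m(\mu m-\lambda d)>0\qquad\mbox{when }\delta\ge\rho .
\]
So $E$ attains its minimum, and only where $\delta<\rho$. It is strictly convex there by Lemma 2. $\Box$

\medskip
Now set $\kappa=\mu/9$, and define the Lyapunov function and the convergence area by
\[
\mathcal V(w)=\|w-w^*\|-\kappa\|w\|,\qquad\Omega=\{w:\mathcal V(w)<1\}.
\]
The set $\Omega$ contains every $w\neq0$ with $\delta\le1$, and hence the area used in \cite{kong}. Squaring $\delta<1+\kappa\|w\|$ gives
\begin{equation}\label{area}
\Omega=\{w\ne0:\ (1-\kappa^2)\|w\|<2(\cos\theta+\kappa)\}.
\end{equation}

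\textbf{Theorem 2}: Every flow starting in $\Omega$ converges to $\hat w$. So does the iteration with $0<\eta\le\kappa$, provided that $p$ is $d$-Lipschitz on $U$.

\textit{Proof}: On $\Omega$ we have $\cos\theta>-\kappa$ and $\|w\|<3$ by \eqref{area}. Thus \eqref{key} applies and $\|\lambda p(w)\|\le\mu\rho$. Consequently
\begin{equation}\label{far}
(w-w^*)^\top v(w)\ge\mu\delta^2,\qquad\|v(w)\|\le3\delta\qquad(w\in\Omega,\ \delta\ge\rho).
\end{equation}
On $U$, Lemma 2 makes $E$ strongly convex, so $0\ge E(\hat w)-E(w)\ge(\hat w-w)^\top v(w)+\mu\|w-\hat w\|^2$. That is,
\begin{equation}\label{near}
(w-\hat w)^\top v(w)\ge\mu\|w-\hat w\|^2\qquad(w\in U).
\end{equation}

\emph{The flow.} While $w\in\Omega$ and $\delta\ge\rho$, \eqref{far} gives
\[
\dot\delta\le-\mu\delta,\qquad\dot{\mathcal V}\le-\mu\delta+3\kappa\delta\le-\tfrac23\mu\rho .
\]
So the flow cannot leave $\Omega$ before it reaches the ball $\{\delta\le\rho\}$. It reaches this ball in finite time because $\mathcal V\ge-\kappa$, and the bound on $\dot\delta$ keeps it there. From then on $\|w-\hat w\|$ decays exponentially, by \eqref{near}.

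\emph{The iteration.} If a point $z$ satisfies $(w-z)^\top v\ge\mu\|w-z\|^2$ and $\|v\|\le3\|w-z\|$, then
\begin{equation}\label{step}
\|w-\eta v-z\|\le\sqrt{1-2\eta\mu+9\eta^2}\,\|w-z\|\le(1-\tfrac12\eta\mu)\|w-z\|.
\end{equation}
Take $z=w^*$. In the region of \eqref{far}, each step decreases $\delta$, and decreases $\mathcal V$ by at least $\eta(\frac\mu2-3\kappa)\delta\ge\eta\mu\rho/6$. So the iterates remain in $\Omega$ and reach $\{\delta\le\rho\}$. A step from that ball has length at most $3\eta\rho\le\rho$, so they stay in $U$ afterwards. On $U$, the gradient $v$ has Lipschitz constant at most $2+\lambda d\le3$ and vanishes at $\hat w$. By \eqref{near}, we can now apply \eqref{step} with $z=\hat w$ at every step. $\Box$

\subsection{The Final Result}

\textbf{Theorem 3}: There is $N_0=N_0(d)$, and for each $N\ge N_0$ there is $\lambda_0=\lambda_0(d,N)>0$, with the following property. Take either model, either penalty, $0\le\lambda\le\lambda_0$ and $0<\varepsilon<1$. Draw $w^1$, independently of the inputs, uniformly from $\{\|w\|\le r\}$, where
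\[
0<r\le\varepsilon\sqrt{\frac{2\pi}{d+1}}\,\|w^*\|.
\]
Then, with probability at least
\[
\frac{1-\varepsilon}2\ \ge\ \frac{1-\varepsilon}2(1-A_d),
\]
$E$ has a unique global minimizer $\hat w$ and every flow from $w^1$ converges to it. In the expected model, $N$ plays no role.

The same holds for the iteration with $0<\eta\le\kappa$. For the $\ell_1$ iteration only, we require that no coordinate of $w^*$ is zero, and $\lambda_0$ also depends on $w^*$.

\textit{Proof}: The cosine of the initial angle has the law of $Z$, which has a positive density on $(-1,1)$. Since $\frac1{2c}<1$, the number
\[
\gamma=\min_{0\le s\le1/(2c)}Prob\{s-\kappa<Z\le s\}
\]
is positive, and it depends only on $d$. By \eqref{area}, Lemma 3 and $r\le\varepsilon/c$,
\begin{equation}\label{init}
Prob\{w^1\in\Omega\}\ge Prob\{Z>\tfrac r2-\kappa\}\ge Prob\{Z>\tfrac r2\}+\gamma\ge\frac{1-\varepsilon}2+\gamma .
\end{equation}
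In the expected model, take $\rho=1/(8d)$. In the sample model, choose $N_0$ so that \eqref{key} fails with probability at most $\gamma/2$ for $N\ge N_0$, and take $\rho=\gamma/(8dN)$. By Lemma 3, \eqref{margin} then fails with probability at most $4c\rho N\le\gamma/2$. Set $\lambda_0=\mu\rho/(3d)$. Subtracting the failure probabilities from \eqref{init}, we see that Theorems 1 and 2 apply with probability at least $(1-\varepsilon)/2$.

For the iteration we also need $p$ to be $d$-Lipschitz on $U$. This is clear for $\ell_2$. For $\ell_1$, decrease $\rho$ until $2\rho<\min_j|w^*_j|$. Then $p(w)=\xi\xi^\top w$ on $U$, where $\xi=\mathrm{sign}(w^*)$ and $\|\xi\|^2=d$. $\Box$

\section{Examples and Analysis}
The proof is complete. We add three comments on its hypotheses, none of which was used above.

\medskip
$(i)$ \emph{The condition on $w^*$ for the $\ell_1$ iteration cannot be dropped.} In the setting of Section 3.2, take the sample model with $d=2$, $w^*=(1,0)^\top$, $\lambda>0$ and $\mathrm{sign}(0)=0$. Since $H\to I/2$, the ratio $\tau=H_{12}/H_{11}$ satisfies $0<|\tau|<1$ with probability tending to $1$. The subgradient condition then gives $\hat w=(h,0)^\top$ with $h=H_{11}/(H_{11}+\lambda)$. As $w\to\hat w$, the second coordinate of $v(w)$ is $\lambda h(\mathrm{sign}(w_2)-\tau)+o(1)$, which stays away from zero. So an iteration with a fixed step cannot converge to $\hat w$. The implicit function argument in \cite{kong} tacitly needs nonzero coordinates too. Our result for the flow does not.

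\medskip
$(ii)$ \emph{The sign of the penalty.} Equations (5) and (6) of \cite{kong} add the gradient of the penalty to the update instead of subtracting it. Read literally, they describe our dynamics with $\lambda<0$. The proof covers this reading when $p$ is $d$-Lipschitz on $U$ and $|\lambda|$ satisfies \eqref{lam}. Indeed, \eqref{far} is unchanged, and it shows that a minimizer of $E$ over $U$ is interior, hence a zero of $v$. Lemma 2 and $2\mu-|\lambda|d\ge\mu$ give \eqref{near} with this zero as $\hat w$, and the rest of Theorem 2 is the same. In the $\ell_2$ sample model, the limit is the vector in equation (14) of \cite{kong}.

\medskip
$(iii)$ \emph{One can take $N_0=Cd$ with an absolute constant $C$.} To see this, replace the covering in Lemma 1 by the small-ball method \cite{km}. For $\cos\theta\ge-\frac12$ and a unit vector $z$, the set
\[
\{x:\ x^\top w>0,\ x^\top w^*>0,\ |x^\top z|>\tfrac1{12}\}
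\]
has Gaussian measure at least $\frac16-\frac1{12}$. These sets are Boolean combinations of four half-spaces, so they have VC dimension $O(d)$. We use two standard bounds \cite[Sections 8.3 and 4.7]{ver}. Over a class of VC dimension $k$, the largest gap between sample frequency and probability has expectation $O(\sqrt{k/N})$. For $N\ge d$, the operator norm of $\Av[xx^\top]-I$ has expectation $O(\sqrt{d/N})$.

Thus, with probability $1-O(\sqrt{d/N})$, each of these sets contains at least $N/24$ inputs and $\Av[xx^\top]\preceq2I$. This gives \eqref{key} with $2\mu=1/(24\cdot12^2)$, so $\kappa$ is absolute. Then $\gamma$ is bounded below uniformly in $d$, because $\gamma\ge Prob\{\frac1{2c}-\kappa<Z\le0\}\to\frac12$ as $d\to\infty$. Hence $N\ge Cd$ makes the failure probability of \eqref{key} at most $\gamma/2$.

\section{Conclusion and Future Work}
Kong's theorem reduces to two inequalities. Away from $w^*$, the data term dominates the penalty, which is \eqref{far}. Near $w^*$, the loss is strongly convex, which is \eqref{near}. The thresholds on $N$, $\lambda$ and $\eta$ do not depend on $\varepsilon$ or $r$. For the flow, the penalty enters only through its convexity and the bounds \eqref{pen}.

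In the sample model we keep $\lambda$ small enough that $\hat w$ and $w^*$ activate the same inputs, as \cite{kong} does. The case of a fixed $\lambda$ with $N\to\infty$ would need a different local argument, and we leave it for future work.

\end{document}
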